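# Spatial adaptation through probit stick-breaking processes

Claude

*Autonomous unpublished manuscript*

**Summary.** We study probit stick-breaking mixtures with constant atoms and latent Matérn fields of fixed range and smoothness $\nu$, given one observation at each of $n$ random sites in $[0,1]^d$. Although the fields are stationary and Gaussian, the posterior is spatially adaptive. With a suitable polylogarithmic number of components, each with its own inverse gamma latent variance, it attains minimax rates up to logarithms for finite mixtures and normal mixtures whose log-weights are bounded and lie in inhomogeneous Besov classes of smoothness at most $\nu+d/2$. It also does so for piecewise constant kernel parameters whose boundaries have smoothness between $1$ and $\max\{1,\nu+(d-1)/2\}$. A common variance suffices for the second problem, but an example shows that it can lose a power of $n$ in the first. A central step is to show that, for these truncated priors, the prior mass condition alone gives contraction of the ordinary posterior.

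Keywords: Nonparametric Bayes; Stick-breaking Prior; Posterior Contraction; Spatial Adaptation; Gaussian Random Field; Besov Space; Boundary Estimation

## 1. Introduction

Dependent nonparametric mixtures (MacEachern, 2000) describe how an entire distribution changes over space or time. An observation at site $s$ is modeled as

$$y\sim f_s=\int k(\cdot|\theta)\,G_s(\mathrm d\theta),$$

with a prior on the collection $\{G_s\}$. In the probit stick-breaking process (PSBP) of Rodriguez & Dunson (2011), the weights of $G_s$ are built from probit transformations of Gaussian fields. They proposed it as a flexible model that needs only Gaussian computations, and applied it to financial volatility and bird abundance. Such quantities may vary slowly over much of their domain and abruptly at a crisis or at the edge of a habitat. The flexibility that matters is therefore the ability to use different resolutions in different places.

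Existing theory does not say whether the PSBP has this ability. Barrientos et al. (2012) study the support of dependent stick-breaking priors, and Pati et al. (2013) prove posterior consistency for probit stick-breaking mixtures. Adaptive rates for conditional densities are known for other priors under Hölder-type conditions (Norets & Pati, 2017; Kim et al., 2026).

There is reason for pessimism. Linear estimators lose a power of $n$ over inhomogeneous Besov classes (Donoho & Johnstone, 1998). In the white noise model so does every Gaussian prior (Agapiou & Wang, 2024), and Ročková & Rousseau (2024) show that standard hierarchical Gaussian priors fail to adapt locally. The usual remedies build locality into the prior through wavelets, trees or meshes; see those two papers, Agapiou & Castillo (2024) and Pyeon et al. (2026). Thresholded Gaussian fields are popular for sharp boundaries (Sudderth & Jordan, 2008; Iglesias et al., 2016). For a smoothed and rescaled version, Afkham et al. (2024) obtain polynomial rates without a claim of optimality. The nearly optimal rates of Li & Ghosal (2017) require a prior placed directly on a star-shaped boundary.

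This paper shows that the PSBP is nevertheless spatially adaptive. We truncate it at a power of $\log n$ components and give each latent field its own variance. Up to logarithmic factors, and below smoothness ceilings set by the latent covariance, this one prior attains the minimax rate for bounded Besov log-weights and for piecewise constant parameters on regions of unknown shape and topology. It needs no knowledge of the regularity or of where the irregularities lie. With the exponential covariance, this covers log-weights of bounded variation in every dimension. To our knowledge these are the first minimax results for the spatial PSBP.

Two ideas drive the proofs. First, the probit link saturates, so a field must be controlled accurately only where its stick is active. Switching it off elsewhere costs only logarithmic factors. Sticks with different variances can therefore supply different resolutions in different places.

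Second, we show that a lower bound on prior mass is enough for contraction. This implication fails for general priors (Barron et al., 1999). When heavy tails obstruct the usual sieve argument, it is common to temper the likelihood (Bhattacharya et al., 2019; Agapiou & Castillo, 2024) or to use a special prior on the noise level (Castillo & Egels, 2024). We use instead the monotonicity of a stick-breaking mixture in each stick.

Section 2 defines the prior and gives the local estimate for Gaussian fields. Section 3 states the general contraction theorem. Section 4 contains the adaptation results and the lower bound for a common variance. Section 5 specializes to standard kernels, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Stick-breaking priors with latent Gaussian fields

Let $S=[0,1]^d$, with distances measured in the maximum norm. We observe $n$ independent copies of $(s,y)$. The site $s$ has a law $P$ with bounded Lebesgue density, and $y$ given $s$ has density $f_{0,s}$. For a strictly positive kernel $k$, the prior $\Pi$ is the law of

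$$f_s=\sum_{l=1}^L u_l(s)\prod_{l'<l}\{1-u_{l'}(s)\}\,k(\cdot|\theta_l),\qquad u_l=\Phi(\alpha_l),\qquad \alpha_l=\mu+\sigma_lZ_l,\tag{1}$$

with $u_L=1$ when $L<\infty$. The atoms $\theta_l$ are independent draws from $G_0$, and the $Z_l$ are independent copies of a centered continuous Gaussian field $Z$. The mean $\mu$, which has an arbitrary fixed prior, and the sequences $(\sigma_l)$, $(Z_l)$, $(\theta_l)$ are mutually independent, and $\sigma_l>0$.

Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and

$$d_H^2(f,g)=\int h^2(f_s,g_s)\,P(\mathrm ds),\qquad \mathrm{KL}(f,g)=\iint f_s\log(f_s/g_s)\,P(\mathrm ds).$$

The posterior *contracts at rate* $\epsilon_n$ if $\mathsf E_0\Pi\{d_H(f,f_0)>\epsilon_n\mid\text{data}\}\to0$. We use the following conditions.

**(A1)** For some $\nu>0$, the reproducing kernel Hilbert space $\mathbb H$ of $Z$ is the Sobolev space $H^{\nu+d/2}(S)$, with an equivalent norm.

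**(A2)** For each $n\ge2$ there is a set $\Theta_n$ with $G_0(\Theta_n^c)\le e^{-n}$ such that $\{k(\cdot|\theta):\theta\in\Theta_n\}$ is covered by $n^C$ Hellinger balls of radius $1/n$.

**(A3)** The $\sigma_l$ are independent and identically distributed, and $\Pi(x\le\sigma_l\le2x)\ge\exp[-C\{1+x^{-2}+\log(1+x)\}]$ for all $x>0$.

Condition (A1) holds for Matérn fields with smoothness $\nu$ and any fixed range. With $\nu=1/2$ it covers the exponential covariance and, for $d=1$, Brownian motion with a normal starting value (van der Vaart & van Zanten, 2008, 2011). Condition (A3) holds for inverse gamma priors on $\sigma_l^2$. These add one conjugate update per component to the Gibbs sampler of Rodriguez & Dunson (2011), whose applications use a common variance.

A dyadic cube of side $2^{-j}$ is said to have *level* $j$. Controlling $Z$ at level $J$ throughout $S$ has a log-probability cost of order $2^{Jd}$. The next lemma replaces $2^{Jd}$ by the number of cubes on which control is needed, and also prescribes the sign of the error elsewhere.

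**LEMMA 1.** *Assume (A1). Let $F\subset S$ be a nonempty compact set covered by $N$ closed dyadic cubes of level $J\ge1$. Let $\rho(s)=\mathrm{dist}(s,F)$, let $\omega:S\setminus F\to\{-1,1\}$ be continuous, and let $g\in\mathbb H$. With probability at least $\exp(-\|g\|_{\mathbb H}^2-CNJ^3)$, both of the following hold:*

*(a) $|Z-g|\le C\sqrt J\,2^{-J\nu}$ wherever $\rho\le2^{-J}$;*

*(b) $\omega\,(Z-g)\ge2^{-J\nu}$ wherever $\rho>2^{-J}$.*

*The constant $C$ depends only on the law of $Z$.*

The proof is in Appendix A. It forces signs by a Cameron–Martin shift, a familiar device in the study of persistence probabilities (Aurzada & Simon, 2015).

## 3. Posterior contraction from prior mass

For $t\ge1$, consider the prior mass condition

$$\Pi\{f:\mathrm{KL}(f_0,f)\le t/n\}\ge e^{-t}.\tag{2}$$

**THEOREM 1.** *Assume (A1), (A2) and $2\le L<\infty$. Whatever the priors on $\mu$ and $(\sigma_1,\dots,\sigma_L)$, condition (2) implies*

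$$\mathsf E_0\,\Pi\left\{d_H^2(f,f_0)>(L\log n)^{8+4d/\nu}\,\frac tn\;\Big|\;\mathrm{data}\right\}\le\frac C{\log n}.$$

*The constant $C$ does not depend on $n\ge2$, $f_0$, $t$, $L$ or those priors.*

The standard route to contraction approximates almost every prior draw to the target accuracy (Ghosal & van der Vaart, 2017). That is ill-suited to (1), where large variances produce mosaics that can be much more complicated than the truth. Appendix B approximates each draw only to within a fraction of *its own distance from $f_0$*. If a small change in a field affects the mixture on many cubes, then the natural fluctuations of that field keep the mixture far from any fixed $f_0$.

Condition (2) is also useful when $L=\infty$. Let $\bar f_m$ be the posterior predictive density after $m$ observations. The chain rule and Jensen's inequality give the bound of Barron (1987),

$$\frac1n\sum_{m=0}^{n-1}\mathsf E_0\,\mathrm{KL}(f_0,\bar f_m)\le\frac{2t}n.\tag{3}$$

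## 4. Adaptation to inhomogeneous collections of distributions

Fix a constant $A\ge1$. We call atoms $\vartheta_1,\dots,\vartheta_K$ *accessible* if there are sets $U_i$ with $G_0(U_i)\ge\exp\{-(\log n)^A\}$ such that

$$\mathsf E_0\,\Xi(y)\le\frac1n,\qquad \Xi(y)=\max_{i\le K}\,\sup_{\theta\in U_i}\left|\log\frac{k(y|\theta)}{k(y|\vartheta_i)}\right|.$$

The statements below concern sufficiently large $n$. The exponent $\kappa$ may change between occurrences and depends only on the constants in the assumptions.

### 4.1. Weights with spatially varying regularity

Let $\psi_\lambda$ be tensor Daubechies wavelets with $r>\nu+d+1$ continuous derivatives. We write $|\lambda|$ for the level, include the scaling functions at level $0$, and normalize so that the functions $2^{|\lambda|d/2}\psi_\lambda$ are orthonormal. Let $\Lambda$ index those whose support meets $S$. The coefficients of a function $b$ are $b_\lambda=2^{|\lambda|d}\int b\psi_\lambda$. Wavelets enter the analysis only, and play no part in the prior.

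**THEOREM 2 (ORACLE BOUND).** *Assume (A1)–(A3). Let $2\le K\le(\log n)^A$, let $\vartheta_1,\dots,\vartheta_K$ be accessible, and let $b_1,\dots,b_K$ be Borel functions on $\mathbb R^d$ bounded by $(\log n)^A$. Suppose that $\mathrm{KL}(f_0,f^*)\le n^{-2}$, where*

$$f^*_s=\sum_{i=1}^K\pi_i(s)k(\cdot|\vartheta_i),\qquad\pi_i=\frac{e^{b_i}}{e^{b_1}+\dots+e^{b_K}}.$$

*Put $p_*=d/(\nu+d)$, $x_{i\lambda}=\sqrt n\,2^{-|\lambda|d/2}|b_{i\lambda}|$ and*

$$\mathcal C_n=n^{p_*/2}+\sum_{i=1}^K\sum_{\lambda\in\Lambda}\min\{x_{i\lambda}^2,\;x_{i\lambda}^{p_*}\}.$$

*If $K(\log n)^3\le L\le\infty$, then (2) holds with $t=(\log n)^\kappa\,\mathcal C_n$. If also $L\le(\log n)^A$, the posterior contracts at rate $(\log n)^\kappa(\mathcal C_n/n)^{1/2}$.*

Here $x_{i\lambda}$ is a signal-to-noise ratio. Coefficients below the noise level contribute their squared bias, and larger ones are charged a power $p_*<1$, regardless of position or level. This is the type of bound one expects from a sparsity prior.

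For $\beta>0$ and $1\le q\le\infty$, write $\|b\|_{\beta,q}=\|b\|_\infty+\|b\|_{B^\beta_{q,\infty}(\mathbb R^d)}$ and

$$\zeta=\min\left\{\frac\beta{2\beta+d},\;\frac{\beta q}{2d}\right\}.$$

**COROLLARY 1.** *In Theorem 2, suppose that each $b_i$ is a constant plus a function with $\|\cdot\|_{\beta,q}\le(\log n)^A$, where $\beta\le\nu+d/2$. Then $\mathcal C_n\le(\log n)^\kappa n^{1-2\zeta}$. For $K(\log n)^3\le L\le(\log n)^A$, the posterior therefore contracts at rate $(\log n)^\kappa n^{-\zeta}$.*

Both results are proved in Appendix C. The inhomogeneous classes are those with $q<2$. Bounded functions of bounded variation are covered by $\beta=q=1$, which gives $n^{-1/3}$ for $d=1$ and $n^{-1/(2d)}$ for $d\ge2$. By comparison, the linear minimax rate for $d=1$ is $n^{-1/4}$.

### 4.2. Sharp boundaries

For $\gamma\ge1$, call $g:\mathbb R^d\to\mathbb R$ a *$\gamma$-regular defining function* if it satisfies three conditions:

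- it has finite Hölder norm of order $\gamma$, where order $1$ means bounded and Lipschitz;
- the set $F=\{s\in S:g(s)=0\}$ is nonempty and is covered by $C2^{j(d-1)}$ closed cubes of level $j$, for every $j$;
- $|g(s)|\ge c\,\mathrm{dist}(s,F)$ on $S$.

The region $\{g>0\}$ may be disconnected or have holes. For $\gamma=1$, truncated signed distance functions provide polygons and, when $d=1$, finite sets of change points.

**THEOREM 3 (RECOVERY OF BOUNDARIES).** *Assume (A1), (A2) and $1\le\gamma\le\max\{1,\nu+(d-1)/2\}$. Fix $K\ge2$, $\gamma$-regular defining functions $g_1,\dots,g_{K-1}$, and accessible atoms $\vartheta_1,\dots,\vartheta_K$ whose kernels have finite pairwise Kullback–Leibler divergences. Let $f_{0,s}=k(\cdot|\vartheta_i)$, where $i$ is the first index with $g_i(s)>0$, or $i=K$ if there is none. Suppose that*

$$\Pi\Big(\min_{l\le K}\sigma_l\ge x\Big)\ge\exp\{-C(\log x+x^{(d-1)/\nu})\},\qquad x\ge2.\tag{4}$$

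*If $K\le L\le\infty$, then (2) holds with $t=(\log n)^\kappa n^{(d-1)/(\gamma+d-1)}$. If also $L\le(\log n)^A$, the posterior contracts at rate $(\log n)^\kappa n^{-\gamma/\{2(\gamma+d-1)\}}$.*

The proof is in Appendix D. Up to logarithms, the squared rate is the minimax rate for the misclassified volume (Korostelev & Tsybakov, 1993). For $d\ge2$ and $\gamma>1$ it is faster than the rate for bounded variation. Condition (4) follows from (A3), so one prior satisfies Theorems 2 and 3 simultaneously. It also holds for a common inverse gamma variance, and $L$ may be fixed.

### 4.3. Models with a common variance

When gradual and abrupt changes occur together, separate variances cannot in general be replaced by a common one.

**THEOREM 4.** *Let $d=1$, assume (A1) with $\nu=1/2$, and let $P$ be uniform. Take a Bernoulli kernel with uniform $G_0$, and true success probability*

$$p_0(s)=\tfrac14\{1+s+\mathbf 1(s>1/2)\}.$$

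*Suppose that $2\le L\le(\log n)^A$ and $\sigma_1=\dots=\sigma_L$, with any fixed prior on the common value. Then*

$$\mathsf E_0\,\Pi\{d_H(f,f_0)\le(\log n)^{-\kappa}n^{-1/4}\mid\mathrm{data}\}\to0.$$

The proof is in Appendix E. A small variance cannot resolve the jump, and a large one makes the slope too noisy. With separate variances, Corollary 2(a) below gives the rate $n^{-1/3}$, up to logarithms, for the same truth.

## 5. Illustrations

We consider the normal location-scale kernel with normal-inverse gamma $G_0$, the Poisson kernel with gamma $G_0$, and the Bernoulli kernel with uniform $G_0$.

**COROLLARY 2.** *Assume (A1), (A3) and $(\log n)^6\le L\le(\log n)^A$. Let $\mathbb B$ be a ball of fixed radius for $\|\cdot\|_{\beta,q}$, with $0<\beta\le\nu+d/2$ and $1\le q\le\infty$. The posterior contracts at rate $(\log n)^\kappa n^{-\zeta}$, uniformly over each of the following families.*

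*(a) For any of the three kernels: mixtures of finitely many fixed interior atoms, with weights proportional to $e^{b_i(s)}$ and $b_i\in\mathbb B$.*

*(b) For the normal kernel: mixtures with $G_s(\mathrm d\theta)\propto e^{b(s,\theta)}G^\circ(\mathrm d\theta)$. Here $G^\circ$ is any probability measure on a fixed compact subset of $\mathbb R\times(0,\infty)$, and $b$ is measurable with $b(\cdot,\theta)\in\mathbb B$ for all $\theta$.*

*(c) For the normal kernel: $f_{0,s}=\mathsf N(m(s),v(s))$ with $m\in\mathbb B$ and $\log v\in\mathbb B$.*

The proof is in Appendix C. Family (b) assumes no regularity in $\theta$, and allows skewness and modality to change across sites. Family (c) covers volatility paths with jumps.

The exponent $\zeta$ is minimax already in family (c) with $v=1$ and uniform $P$, where $d_H$ is equivalent to the $L^2$ distance between means. The bound $\beta/(2\beta+d)$ is that of Stone (1982) for a Hölder ball inside $\mathbb B$. When $\beta q/(2d)$ is smaller, apply Assouad's lemma to order $n^{1-\beta q/d}$ disjoint smooth bumps of small fixed height and width $n^{-1/d}$.

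For counts, Rodriguez & Dunson (2011) use a Poisson kernel with $d=2$, $\nu=1/2$, $L=50$ and an exponential prior on a common $\sigma^2$. Since $(d-1)/\nu=2$, this prior satisfies (4). With the range held fixed, their model thus attains $n^{-1/4}$, up to logarithms, for piecewise constant intensities with at most 50 positive values and Lipschitz boundaries.

## 6. Discussion

Stationary latent fields do not force a stick-breaking mixture to smooth uniformly. The PSBP obtains local resolution from the saturation of its link, and separate variances let it use several resolutions at once.

The results have limits. The logarithmic powers are large and give no practical guidance on $L$. Theorem 2 requires bounded log-weights, and we do not know whether the smoothness ceilings are necessary. For $L=\infty$ we obtain the rates only in the predictive sense (3). We have not treated fixed designs, priors on the range, or the mixing of the sampler.

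## A. Local control of Gaussian fields

In the appendices $M=\log n$, $n$ is large, and $c,C$ are positive constants that may change between occurrences.

**Preliminaries.** We use standard facts on wavelets (Giné & Nickl, 2016, Chapter 4). At level $j$, the set $\Lambda$ has at most $C2^{jd}$ elements, and their supports have diameter at most $C2^{-j}$ and bounded overlap. The squared norm of $H^{\nu+d/2}(\mathbb R^d)$ is equivalent to $\sum2^{2|\lambda|\nu}g_\lambda^2$.

Call a function *$(B,j)$-smooth* if its derivatives of each order $\iota=0,\dots,r$ are bounded by $B2^{j\iota}$. If its support also has volume at most $N2^{-jd}$, interpolation between $L^2$ and $H^r$ gives

$$\|g\|_{\mathbb H}^2\le CNB^22^{2j\nu}.\tag{5}$$

For a cube $Q$, let $3Q$ be the concentric cube with three times the side. Let $\varphi_Q$ be a rescaled copy of one smooth function with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of $3Q$.

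Put $W=\sum_{\lambda\in\Lambda}2^{-|\lambda|\nu}\xi_\lambda\psi_\lambda$, with independent standard normal $\xi_\lambda$. By (A1), the covariance of $Z$ is dominated by that of $CW$ as a positive semidefinite kernel. For closed, convex, symmetric $E\subset C(S)$ and $g\in\mathbb H$, Anderson's inequality and the Cameron–Martin formula (Bogachev, 1998) give

$$\Pr(Z\in E)\ge\Pr(CW\in E),\qquad\Pr(Z-g\in E)\ge e^{-\|g\|_{\mathbb H}^2/2}\Pr(Z\in E).\tag{6}$$

For large $C$, the event that $|\xi_\lambda|\le C\sqrt{|\lambda|+1}$ for all $\lambda$ has probability at least $1/2$. By Borell's inequality, enlarging a set of probability at least $1/2$ by the $\mathbb H$-ball of radius $x$ gives probability at least $\Phi(x)$. Together with (6), this shows that with probability at least $1-e^{-T}$,

$$Z=\sum_{\lambda\in\Lambda}2^{-|\lambda|\nu}(z'_\lambda+z''_\lambda)\psi_\lambda,\qquad|z'_\lambda|\le C\sqrt{|\lambda|+1},\qquad\sum_\lambda(z''_\lambda)^2\le CT.\tag{7}$$

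**Proof of Lemma 1.** At each level $j\le J$, the set $F$ is covered by at most $N$ cubes. Hence

$$\mathcal T=\{\lambda\in\Lambda:|\lambda|\le J,\ \mathrm{dist}(\mathrm{supp}\,\psi_\lambda,F)\le2^{-|\lambda|}\}$$

has at most $CNJ$ elements. With probability at least $e^{-CNJ^2}$ we have $|\xi_\lambda|\le2^{-J\nu}$ on $\mathcal T$ and $|\xi_\lambda|\le C\sqrt{|\lambda|+1}$ off $\mathcal T$.

Put $\bar\rho=\max(\rho,2^{-J})$. If $\lambda\notin\mathcal T$ and $\psi_\lambda(s)\ne0$, then $2^{-|\lambda|}<\bar\rho(s)$. Summing over levels gives $|W|\le C\sqrt J\bar\rho^{\,\nu}$ on this event. By (6), for some $b=C\sqrt J\ge1$,

$$\Pr(Z\in E)\ge e^{-CNJ^2},\qquad E=\{z\in C(S):|z|\le b\bar\rho^{\,\nu}\}.$$

For $1\le j\le J$, let $\mathcal W_j$ consist of the cubes of level $j+3$ in $S$ that meet $\{2^{-j}<\rho\le2^{1-j}\}$. There are at most $CN$ of them. For $Q\in\mathcal W_j$ we have $\rho>\frac342^{-j}$ on the convex set $3Q\cap S$, so $\omega$ has a constant value $\omega_Q$ there. Define

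$$v=2b\sum_{j=1}^J2^{(1-j)\nu}\sum_{Q\in\mathcal W_j}\omega_Q\varphi_Q.$$

Every nonzero term has the sign of $\omega$, so $\omega v\ge2b\rho^\nu$ where $\rho>2^{-J}$. Where $\rho\le2^{-J}$, only $j=J$ contributes, and $|v|\le Cb2^{-J\nu}$. Thus $Z-g-v\in E$ implies (a) and (b). By (5), $\|v\|_{\mathbb H}\le CbJ\sqrt N$, and the second inequality in (6) completes the proof. ∎

## B. Proof of Theorem 1

### B.1. The effect of one stick

Fix $l<L$ and condition on all parameters except $Z=Z_l$. Let $F_s(z)$ be the density $f_s$ when $Z(s)=z$. At each $y$ it is an affine function of $\Phi(\mu+\sigma_lz)$, and hence monotone in $z$. The increments of its square root therefore have a common sign, so

$$\sum_{i=1}^Ih^2\{F_s(z_{i-1}),F_s(z_i)\}\le h^2\{F_s(z_0),F_s(z_I)\},\qquad z_0\le\dots\le z_I.\tag{8}$$

Split the cubes of level $j$ into $3^d$ classes, so that within a class $\mathcal Q$ the $\varphi_Q$ have disjoint supports. Interpolating as in (5), there is $c_0\in(0,1]$, independent of $j$, such that

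$$\Big\|c_02^{-j\nu}\sum_{Q\in\mathcal Q}a_Q\varphi_Q\Big\|_{\mathbb H}^2\le\sum_{Q\in\mathcal Q}a_Q^2$$

for all real $a_Q$. Subtracting the covariance of the corresponding Gaussian series from that of $Z$ thus leaves a positive semidefinite kernel. So, in distribution,

$$Z=\tilde Z+c_02^{-j\nu}\sum_{Q\in\mathcal Q}\xi_Q\varphi_Q,\tag{9}$$

with standard normal $\xi_Q$ independent of each other and of $\tilde Z$. For $Q$ of level $j$, set

$$X=d_H^2(f,f_0),\qquad Y_Q=\int_Qh^2\{F_s(Z(s)),F_s(Z(s)+\eta c_02^{-j\nu})\}\,P(\mathrm ds).$$

**LEMMA 2.** *Let $0<\eta\le1/M$, $\tau>0$, $T\ge1$ and $2^{jd}\le n^3$. With conditional probability at least $1-Ce^{-T}$, at most $CM(\eta X/\tau+T)$ cubes of level $j$ have $Y_Q>\tau$.*

*Proof.* It suffices to treat one class $\mathcal Q$. Condition also on $\tilde Z$ in (9). On $Q$, the mixture now depends only on $\xi_Q$. Let $D(a,b)$ be the integral over $Q$ of the squared Hellinger distance between the mixtures with $\xi_Q=a$ and $\xi_Q=b$. Let $x(a)$ be the corresponding integral between the first of these and $f_0$. Then

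$$Y_Q=D(\xi_Q,\xi_Q+\eta),\qquad D(a,b)\le2x(a)+2x(b).$$

Put $V_Q(a)=\min\{1,\eta x(a)/\tau\}$, so that $\sum_QV_Q(\xi_Q)\le\eta X/\tau$.

Take $I=[a,a+1/M]$, and let $\delta$ be the Lebesgue measure of $\{\xi\in I:D(\xi,\xi+\eta)>\tau\}$. Apply (8) along progressions of step $\eta$ and integrate over their starting points. For all $a'\le a$ and $b'\ge a+2/M$, this gives

$$\tau\delta\le\int_ID(\xi,\xi+\eta)\,\mathrm d\xi\le\eta D(a',b')\le2\eta\{x(a')+x(b')\}.$$

Consequently $V_Q\ge\delta/4$ throughout $(-\infty,a]$ or throughout $[a+2/M,\infty)$. In either case $\delta\le4M\int_{I^*}V_Q$, where $I^*=[a-1/M,a+3/M]$.

If $I$ meets $[-M,M]$, the normal density varies by a bounded factor on $I^*$. Summing over consecutive intervals that cover $[-M,M]$ yields

$$\Pr(Y_Q>\tau)\le CM\,\mathsf EV_Q(\xi_Q)+n^{-3}.$$

A sum $\Sigma$ of independent $[0,1]$-valued variables satisfies $\frac12\mathsf E\Sigma-T\le\Sigma\le2\mathsf E\Sigma+T$ with probability at least $1-2e^{-T}$. Apply the upper bound to $\sum_Q\mathbf 1(Y_Q>\tau)$ and the lower bound to $\sum_QV_Q(\xi_Q)$. ∎

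### B.2. Approximation to relative accuracy

Put

$$\epsilon^2=(LM)^{8+4d/\nu}\,t/n,\qquad T=tM^2,\qquad\eta=(LM)^{-3}.$$

Since $d_H^2\le2$, we may assume $\epsilon^2\le2$, so that $L\le n$ and $T\le n$. Let $J_0$ be the least $j$ with $2^{jd}\ge n^2$. Let $\Omega$ be the event on which:

- all atoms lie in $\Theta_n$;
- every $Z_l$ has a representation (7);
- the conclusion of Lemma 2 holds for all $l<L$, $j\le J_0$ and $\tau\in\{2^i/n:i=0,1,\dots\}\cap(0,2]$.

Then $\Pi(\Omega^c)\le CLM^2e^{-T}\le e^{-T/2}$. We construct a deterministic finite set $\mathcal N$ of conditional densities such that

$$\log|\mathcal N|\le(LM)^{5+4d/\nu}T,\qquad\min_{g\in\mathcal N}d_H(f,g)\le\tfrac14d_H(f,f_0)\quad\text{on }\Omega\cap\{X>\epsilon^2\}.\tag{10}$$

Fix a draw in this last event. Since $1/n\le\eta X/T\le1$, some $\tau$ in the grid satisfies $\eta X/T\le\tau<2\eta X/T$.

*A partition for each stick.* Starting from $S$, split a cube whenever $Y_Q>\tau$, as in the adaptive approximation scheme of Birman & Solomjak (1967). No cube of level $J_0$ is split, because there $Y_Q\le2P(Q)\le1/n$. By Lemma 2, at most $CMT$ cubes are split at each level. The final partition thus has at most $CM^2T$ cells, and

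$$\sum_{\text{cells }Q}Y_Q\le CM^2T\tau\le CM^2\eta X.\tag{11}$$

*An upper approximation of each field.* Let $m$ be the least integer with $2^{m\nu}\ge M/\eta$, and let $J_1=J_0+m+\lceil\nu^{-1}\log_2n\rceil\le CM$. In (7), retain the following indices:

- for each cell $Q$ of level $j$, those of level at most $j+m$ whose support meets $Q$;
- those of level at most $J_1$ with $|z''_\lambda|>1$, of which there are at most $CT$.

Round each retained $z'_\lambda+z''_\lambda$ to a multiple of $2^{-(J_0+m)\nu}$, and call the resulting finite sum $Z^\circ$.

Consider a cell of level $j$. The omitted terms that do not vanish there have level above $j+m$. Their coefficients are at most $C\sqrt{|\lambda|+1}$, with an extra $C\sqrt T$ above level $J_1$. Hence, on that cell,

$$|Z-Z^\circ|\le C\sqrt M\,2^{-(j+m)\nu}\le\tfrac12\eta c_02^{-j\nu}.$$

Set $Z^+=Z^\circ+\frac12\eta c_02^{-j\nu}$ there, so that $Z\le Z^+\le Z+\eta c_02^{-j\nu}$. Let $f^{(l)}$ be the mixture with only $Z_l$ replaced by $Z_l^+$. By (8) and (11),

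$$d_H^2(f,f^{(l)})\le CM^2\eta X.$$

*Combining the sticks.* Replace the fields successively, in the order $l=1,\dots,L-1$, and call the result $f^+$. Let $f_{>l}$ be the normalized mixture of the original components after $l$. The $l$th replacement changes the density by

$$\prod_{l'<l}(1-u^+_{l'})\,(u_l^+-u_l)\,\{k(\cdot|\theta_l)-f_{>l}\}.$$

Since $u^+_{l'}\ge u_{l'}$, this is at most $|f^{(l)}-f|$ in absolute value. Thus $|f^+-f|\le\sum_l|f^{(l)}-f|$ pointwise.

For $a>0$, the function $q_a(x)=x^2/(a+x)$ is increasing and convex on $[0,\infty)$, with $q_a(Lx)\le L^2q_a(x)$. Moreover, for $b\ge0$,

$$\tfrac14q_a(|a-b|)\le(\sqrt a-\sqrt b)^2\le2q_a(|a-b|).$$

It follows that

$$d_H^2(f,f^+)\le8L\sum_ld_H^2(f,f^{(l)})\le CL^2M^2\eta X\le X/64.$$

*Counting.* Each $Z_l^+$ is specified by at most $CM^2T(M+2^{md})$ cells, indices and rounded values. Each of these has at most $n^C$ possibilities, and $2^{md}\le C(LM)^{4d/\nu}$.

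For fixed $Z^+$, the functions $\Phi(\mu+\sigma Z^+)$ are monotone images of a vector space of dimension at most two. They form a VC-subgraph class of bounded index, and so have an $L^1(P)$-net of radius $n^{-3}$ and size $n^C$ (van der Vaart & Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). Replace each $u_l^+$ using this net, and each kernel using (A2). This moves $f^+$ by at most $(2Ln^{-3})^{1/2}+1/n\le\sqrt X/8$ in $d_H$. The set of all possible outcomes satisfies (10).

### B.3. Testing

For each $g$ there is a test of $f_0$ against $\{f:d_H(f,g)<d_H(g,f_0)/2\}$ with both errors at most $\exp\{-nd_H^2(g,f_0)/8\}$ (Ghosal & van der Vaart, 2017, Appendix D). Let $\phi$ be the maximum of these tests over those $g\in\mathcal N$ with $d_H(g,f_0)\ge3\epsilon/4$. Let $\mathcal R(f)$ be the likelihood ratio of $f$ to $f_0$. Since $n\epsilon^2/15\ge\log|\mathcal N|+T$, (10) gives

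$$\mathsf E_0\phi\le e^{-T},\qquad\mathsf E_0\Big[(1-\phi)\int_{X>\epsilon^2}\mathcal R\,\mathrm d\Pi\Big]\le e^{-T}+\Pi(\Omega^c)\le2e^{-T/2}.$$

On the set in (2), we have $\mathsf E_0(-\log\mathcal R)_+\le t+\mathsf E_0\mathcal R\le2t$. Apply Jensen's inequality to $\Pi$ conditioned on that set, and then Markov's inequality, to obtain

$$\Pr{}_0\Big(\int\mathcal R\,\mathrm d\Pi<e^{-t(1+M)}\Big)\le2/M.\tag{12}$$

The expected posterior mass of $\{X>\epsilon^2\}$ is therefore at most $e^{-T}+2/M+2e^{t(1+M)-T/2}\le C/M$. ∎

## C. Proofs of Theorem 2 and its corollaries

### C.1. Proof of Theorem 2

By Theorem 1, it suffices to prove (2). Condition on a value $|\mu|\le C$, where $C$ is chosen so that this interval has probability at least $1/2$.

*Blocks of coefficients.* Put $x_\lambda=\max_ix_{i\lambda}$. Let $\tilde b_i$ be the wavelet series of $b_i$ restricted to $\{\lambda\in\Lambda:x_\lambda\ge1\}$. By orthogonality,

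$$n\sum_i\|b_i-\tilde b_i\|^2_{L^2(S)}\le\mathcal C_n.\tag{13}$$

Split the retained indices into blocks

$$\mathcal B=\{\lambda:|\lambda|=j,\ x\le x_\lambda<2x\},\qquad x\in\{1,2,4,\dots\}.$$

Since $x_\lambda\le M^C\sqrt n\,2^{-|\lambda|d/2}$, there are at most $CM^2$ nonempty blocks, all with $j\le CM$. Also $\sum_{\mathcal B}|\mathcal B|x^{p_*}\le\mathcal C_n$.

For one block, put $a=x2^{jd/2}/\sqrt n$, so that $n^{-1/2}\le a\le M^C$. The functions $D_i=\sum_{\lambda\in\mathcal B}b_{i\lambda}\psi_\lambda$ are $(C_1a,j)$-smooth for a constant $C_1$.

Choose $(C,j)$-smooth cutoffs $\chi,\chi'$ with values in $[0,1]$, supported within $C2^{-j}$ of the supports of the wavelets in the block. We require $\chi=1$ on those supports and $\chi'=1$ on $\mathrm{supp}\,\chi$. Define

$$\Delta_i=2C_1a\,e^{-2M(1-\chi)}+D_i,\qquad F=S\cap\mathrm{supp}\,\chi.$$

Then $0<\Delta_i\le3C_1a$, and $\Delta_i\le1/n$ on $S\setminus F$. The function

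$$\log\Delta_i=\log(2C_1a)-2M(1-\chi)+\log\{1+D_i/(2C_1a)\}$$

is $(M^C,j)$-smooth.

*An exact stick-breaking representation.* Let $\varpi$ be a probability vector on the $K$ atoms, and let $\mathbf e_i$ be the $i$th unit vector. Adding $\Delta>0$ to the $i$th log-weight and renormalizing gives

$$u\mathbf e_i+(1-u)\varpi,\qquad o:=\frac u{1-u}=\varpi_i(e^\Delta-1).\tag{14}$$

This is exactly the effect of inserting a stick with ratio $u$ and atom $\vartheta_i$ at the front of the list.

Start with uniform weights and process the blocks in order of nondecreasing level. For each block, apply (14) with $\Delta=\Delta_i$ for $i=1,\dots,K$. The first term of $\Delta_i$ is common to all $i$ and cancels on normalization. The final weights are therefore proportional to $e^{\tilde b_i}$.

Let $\Gamma=\log\{\Phi/(1-\Phi)\}$, and let $z=\Phi'/(1-\Phi)$ be the normal hazard. Then $\Gamma'(\alpha)=z(\alpha)+z(-\alpha)$ lies between $c$ and $C(1+|\alpha|)$. Since $z'=z(z-\alpha)$, all derivatives of $\Gamma$ and $\Gamma^{-1}$ grow at most polynomially.

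The field needed in (14) is

$$\alpha^*=\Gamma^{-1}\Big\{\log\varpi_i+\log\Delta_i+\log\frac{e^{\Delta_i}-1}{\Delta_i}\Big\}.$$

The maps $x\mapsto\log\{(e^x-1)/x\}$ and $(x_i)\mapsto\log\sum e^{x_i}$ have bounded partial derivatives of every positive order. Only levels at most $j$ have entered $\varpi$. By the chain rule, $\alpha^*$ is $(B,j)$-smooth for some $B=M^C$.

*The prior cost of one stick.* Let $m\ge1$ be the least integer with $2^{m(\nu+d)}\ge x$, so that $2^{md}\le Cx^{p_*}$. Put

$$J=j+m\le CM,\qquad\eta=2^{-m(\nu+d/2)},\qquad\sigma_0=\frac{\eta2^{J\nu}}{BM}=\frac{2^{j\nu-md/2}}{BM}.$$

By (A3), the event $\sigma\in[\sigma_0,2\sigma_0]$ has probability at least $\exp(-M^C2^{md})$. Given such a $\sigma$, let

$$g=\{\chi'(\alpha^*+B)-B-\mu\}/\sigma.$$

Then $\mu+\sigma g\le\alpha^*$, with equality on $F$. By (5), $\|g\|^2_{\mathbb H}\le M^C|\mathcal B|2^{md}$. The set $F$ is covered by $C|\mathcal B|2^{md}$ cubes of level $J$.

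Apply Lemma 1 with $\omega=-1$. With probability at least $\exp(-M^C|\mathcal B|x^{p_*})$, the field $\alpha=\mu+\sigma Z$ is within $C\eta/(B\sqrt M)$ of $\alpha^*$ on $F$, and exceeds $\alpha^*$ by at most that amount on $S$. Its odds $\hat o=e^{\Gamma(\alpha)}$ then satisfy

$$|\log(\hat o/o)|\le\eta/4\ \text{ on }F,\qquad\log(\hat o/o)\le\eta/4\ \text{ on }S.\tag{15}$$

The initial uniform weights are produced by $K$ further sticks, placed after those above. The first $K-1$ have target ratios $1/K,1/(K-1),\dots,1/2$, and the last has target $\alpha^*=M+1$. Use the same argument with $F=S$, $j=0$ and $x=\sqrt n$, and write $\eta_0$ for the resulting $\eta$. Each of these sticks costs at most $M^Cn^{p_*/2}$ in log-probability, and $n\eta_0^2\le Cn^{p_*/2}$. The last ratio is then at least $\Phi(M)\ge1-1/n$.

Fewer than $KM^3$ sticks have been used. Require each of their atoms to lie in the appropriate $U_i$. By independence given $\mu$, all these events hold together with probability at least $\exp(-M^C\mathcal C_n)$.

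*The error.* Let $\hat\pi(s)$ be the realized weights, aggregated by atom type, after replacing the last of these ratios by $1$. Put $\mathsf d(\varpi,\varpi')=\max_i|\log(\varpi_i/\varpi_i')|$. The realized initial weights are within $K\eta_0$ of uniform in $\mathsf d$.

For fixed $u$, the map $\varpi\mapsto u\mathbf e_i+(1-u)\varpi$ does not increase $\mathsf d$. Replacing $o$ by $\hat o$ changes only the $i$th coordinate of the unnormalized vector $\varpi+o\mathbf e_i$, by the relative amount

$$\frac{|\hat o-o|}{\varpi_i+o}=\frac{|\hat o-o|}o\,(1-e^{-\Delta_i}).$$

By (15), this is at most $\frac12\eta\min(1,\Delta_i)$ on $F$, and at most $1/n$ off $F$. Each stick therefore adds at most $C(a\eta\mathbf 1_F+1/n)$ to the error in $\mathsf d$. Moreover,

$$na^2\eta^2P(F)\le C|\mathcal B|x^2\eta^2\le C|\mathcal B|2^{md}\le C|\mathcal B|x^{p_*}.$$

Let $\delta(s)=\mathsf d(\hat\pi(s),\pi(s))$. Replacing $\tilde b$ by $b$ contributes at most $2\max_i|b_i-\tilde b_i|$ to $\delta$. By (13) and the Cauchy–Schwarz inequality over the sticks,

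$$n\int\delta^2\,\mathrm dP\le M^C\mathcal C_n,\qquad\sup_S\delta\le M^C.$$

Set $\hat f=\sum_i\hat\pi_ik(\cdot|\vartheta_i)$. Since $|\log(f^*_s/\hat f_s)|\le\delta(s)$, Hoeffding's lemma gives $\mathrm{KL}(f^*,\hat f)\le\frac12\int\delta^2\mathrm dP$. Pinsker's inequality gives $\|f_0-f^*\|_1\le\sqrt2/n$. Hence

$$\mathrm{KL}(f_0,\hat f)\le n^{-2}+\mathrm{KL}(f^*,\hat f)+\|f_0-f^*\|_1\sup_S\delta\le M^C\mathcal C_n/n.$$

Whatever the later components are, $f\ge(1-1/n)e^{-\Xi}\hat f$. Thus $\mathrm{KL}(f_0,f)\le\mathrm{KL}(f_0,\hat f)+3/n$, which proves (2). ∎

### C.2. Proof of Corollary 1

Put $p=2-4\zeta=\max\{2d/(2\beta+d),\,2-2\beta q/d\}$. Since $\beta\le\nu+d/2$, we have $p_*\le p<2$. The coefficients of $b_i$ at level $j$ are bounded by $M^C$, and their $\ell^q$ norm over $\Lambda$ is at most $M^C2^{j(d/q-\beta)}$.

If $q\ge2d/(2\beta+d)$, then $p=2d/(2\beta+d)\le q$, and we apply Hölder's inequality. Otherwise $p=2-2\beta q/d>q$, and we use $|b_{i\lambda}|^p\le M^C|b_{i\lambda}|^q$. In both cases

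$$\sum_{|\lambda|=j}|b_{i\lambda}|^p\le M^C2^{jdp/2},\qquad\text{so}\qquad\sum_{|\lambda|=j}x_{i\lambda}^p\le M^Cn^{p/2}.$$

Now $\min(x^2,x^{p_*})\le x^p\min(1,x)^{2-p}$ and $x_{i\lambda}\le M^C\sqrt n\,2^{-jd/2}$. Summing over $i$ and $j$ gives $\mathcal C_n\le M^Cn^{p/2}=M^Cn^{1-2\zeta}$. ∎

### C.3. Proof of Corollary 2

We may enlarge $A$. Condition (A2) is immediate for the Bernoulli kernel, and holds for the Poisson kernel with $\Theta_n=(0,Cn]$. For the normal kernel with prior location $m_0$, take

$$\Theta_n=\{(m,v):(Cn)^{-1}\le v\le e^{Cn},\ |m-m_0|\le C\sqrt{nv}\},$$

with a grid of mesh $cn^{-2}$ in the coordinates $(\log v,(m-m_0)/\sqrt v)$.

For the fixed atoms in (a), and for the atoms constructed below, let $U_i$ be the neighborhood of radius $n^{-2}$. It has $G_0$-mass at least $e^{-CM^2}$, and $\Xi(y)\le Cn^{-2}(M^2+y^2)$. The atoms are thus accessible, and (a) follows from Corollary 1.

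In (b) and (c), the kernel parameters $\theta=(m,v)$ range over a compact set. Choose $v_0>0$ with $v\ge2v_0$ on it, and let $\phi_v$ be the $\mathsf N(0,v)$ density. For integers $|i|\le M^2$, put

$$\vartheta_i=(i/M,v_0),\qquad p_i(\theta)=M^{-1}\phi_{v-v_0}(i/M-m).$$

Completing the square gives

$$\phi_{v_0}(y-z)\phi_{v-v_0}(z-m)=\phi_v(y-m)\phi_{v'}(z-\bar z),$$

where $v'\in[v_0/2,v_0]$ and $\bar z$ lies between $m$ and $y$. Poisson summation and the normal tail bound then give, uniformly in $\theta$ and $|y|\le M/2$,

$$\sum_ip_i(\theta)=1+O(e^{-cM^2}),\qquad\sum_ip_i(\theta)k(y|\vartheta_i)=k(y|\theta)\{1+O(e^{-cM^2})\}.$$

Take $\pi_i(s)\propto\int p_i\,\mathrm dG_s$, where $G_s$ is a point mass in (c). For $|y|>M/2$ we have $f_0\le Ce^{-cy^2}$, while the term $i=0$ gives $f^*\ge cM^{-1}e^{-Cy^2}$. Hence $\mathrm{KL}(f_0,f^*)\le n^{-2}$.

It remains to bound the log-weights. Bounded sets for $\|\cdot\|_{\beta,q}$ remain bounded under products and under composition with smooth functions vanishing at zero (Bahouri et al., 2011, Section 2.8). In (c), after dropping a term common to all $i$, we may take

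$$b_i=\frac{(i/M)\,m-(i/M)^2/2}{v-v_0}.$$

In (b), let $G_i^\circ$ be the probability measure proportional to $p_iG^\circ$, and take

$$b_i=\log\int p_i\,\mathrm dG^\circ+\log\Big\{1+\int(e^{b(\cdot,\theta)}-1)\,G_i^\circ(\mathrm d\theta)\Big\}.$$

The inner integral has bounded norm by Minkowski's inequality, and is bounded away from $-1$. In both cases $b_i$ is a constant of size $O(M^2)$ plus a function of norm $O(M^2)$. Finally $KM^3\le M^6\le L$, so Corollary 1 applies. All constants are uniform over the families. ∎

## D. Proof of Theorem 3

Let $J$ be the least integer with $2^{J(\gamma+d-1)}\ge n$. Fix one defining function $g$, with zero set $F$, distance function $\rho$ and sign $\omega$. We claim that with probability at least $\exp(-CJ^32^{J(d-1)})$,

$$\omega Z\ge2^{-J\nu}\quad\text{wherever }\rho>M2^{-J\gamma}.\tag{16}$$

For $\gamma=1$, this is Lemma 1 with zero shift.

For $\gamma>1$, let $\tilde g$ be the sum of the terms $g_\lambda\psi_\lambda$ with $|\lambda|\le J$ whose support comes within $C_22^{-|\lambda|}$ of $F$. A term omitted at $s$ has $|\lambda|>J$ or $2^{-|\lambda|}<\rho(s)/C_2$. Since $|g_\lambda|\le C2^{-|\lambda|\gamma}$, a sufficiently large constant $C_2$ gives

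$$|g-\tilde g|\le C2^{-J\gamma}+C(\rho/C_2)^\gamma\le C2^{-J\gamma}+|g|/2\quad\text{on }S.$$

At most $C2^{j(d-1)}$ terms are kept at level $j$. Because $2(\gamma-\nu)\le d-1$,

$$\|2^{J(\gamma-\nu)}\tilde g\|_{\mathbb H}^2\le C\sum_{j\le J}2^{j(d-1)}2^{2(J-j)(\gamma-\nu)}\le CJ2^{J(d-1)}.$$

Lemma 1 with this shift yields $\omega Z\ge2^{-J\nu}(c2^{J\gamma}\rho-C\sqrt J)$ off $F$, which implies (16).

Now impose the following requirements:

- (16) holds for $(Z_i,g_i)$, for each $i<K$;
- $\min_SZ_K\ge1$, which has positive probability because constants lie in $\mathbb H$;
- $|\mu|\le C$ and $\min_{i\le K}\sigma_i\ge2M2^{J\nu}$;
- $\theta_i\in U_i$ for each $i\le K$.

By (4), they hold together with probability at least $\exp(-M^C2^{J(d-1)})$.

The bands excluded in (16) have total $P$-measure at most $CM2^{-J\gamma}$. Outside them, the correct component has weight at least $\Phi(M)^K\ge1-1/n$. Inside them, the first $K$ components have total weight at least $1-1/n$. By convexity, the divergence from $f_{0,s}$ to any mixture of the $k(\cdot|\vartheta_i)$ is bounded. Using $k(y|\theta_i)\ge e^{-\Xi(y)}k(y|\vartheta_i)$, we obtain

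$$\mathrm{KL}(f_0,f)\le CM2^{-J\gamma}+3/n\le CM2^{J(d-1)}/n.$$

This proves (2), and Theorem 1 gives the contraction rate. ∎

## E. Proof of Theorem 4

Write $p(s)$ for the success probability under (1), and $\sigma$ for the common scale. The squared Hellinger distance between two Bernoulli laws is at least the squared difference of their means. Thus $X=d_H^2(f,f_0)\ge\int(p-p_0)^2$. Following Castillo (2008), we compare the prior mass of a small ball with the denominator of the posterior.

*The denominator.* Take $2^J\asymp\sqrt n$. Let $\tilde p$ be $p_0$ with its jump interpolated linearly over an interval of length $2^{-J}$. The field $\alpha^*=\Phi^{-1}\{(8\tilde p-1)/6\}$ has squared $H^1$ norm at most $C2^J$.

Restrict $(\mu,\sigma)$ to a compact subset of $\mathbb R\times(0,\infty)$ with positive probability. Lemma 1 with $F=S$ gives $|\alpha_1-\alpha^*|\le C\sqrt J2^{-J/2}$ with probability at least $e^{-CJ^32^J}$. Require also that $\theta_1$ and $\theta_2$ be within $1/n$ of $7/8$ and $1/8$, and that $\alpha_2\ge M$ on $S$. By (6), these further requirements have probability at least $e^{-CM^2}$.

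Then $p$ is bounded away from $0$ and $1$, and $\mathrm{KL}(f_0,f)\le CJ2^{-J}$. So (2), and hence (12), holds with $t=CM^3\sqrt n$.

Put $T=tM^2$. We show that, for every $\sigma$,

$$\Pi(X\le M^{-C}/T\mid\sigma)\le CLe^{-T}.\tag{17}$$

Together with (12) and $\mathsf E_0\mathcal R\le1$, this proves the theorem.

*The case $\sigma\le1$.* Let $\delta=c/(L^2T)$. If every field satisfies (7), each oscillates by at most

$$C\{\delta\log(1/\delta)\}^{1/2}+C(T\delta)^{1/2}\le C(T\delta)^{1/2}$$

on the interval of length $\delta$ centered at $1/2$. Since $p$ is $1$-Lipschitz in each $u_l$, its oscillation there is at most $1/8$ when $c$ is small. But $p_0$ is increasing and jumps by $1/4$. Hence $|p-p_0|\ge1/16$ on one half of the interval, and $X\ge c\delta$.

*The case $\sigma>1$.* We may assume $X\le cL^{-2}$, since otherwise $X>M^{-C}/T$ already. The set where $p_0$ is within $1/(32L)$ of some atom has measure at most $1/4$. For small $c$, so does the set where $|p-p_0|>1/(64L)$.

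On the remaining set, which has measure at least $1/2$, the mean $p$ is at least $1/(64L)$ from every atom. Let $p_{>l}$ be the normalized mean of the components after $l$. Decomposing the variance of $\theta$ under $G_s$ one stick at a time gives

$$\sum_{l<L}\prod_{l'<l}(1-u_{l'})\,u_l(1-u_l)(\theta_l-p_{>l})^2\ge(64L)^{-2}.$$

So for some $l$, the $l$th term is at least $cL^{-3}$ on a set $E$ of measure at least $1/(2L)$.

Since $\Gamma'\ge c$ and $\sigma>1$, raising $Z_l$ by $x\in(0,1]$ raises $u_l$ by at least $cx\,u_l(1-u_l)$. On $E$, this moves $p$ by at least $cxL^{-3}$.

Take $\eta=1/M$, and let $j$ be the least integer with $2^j\ge LM^2T$. At least $2^j/(4L)$ intervals $Q$ of level $j$ satisfy $|Q\cap E|\ge2^{-j}/(4L)$. Each of them has

$$Y_Q>\tau:=c\,\eta^22^{-2j}L^{-7}.$$

Apply Lemma 2 to every stick. Outside an event of probability $CLe^{-T}$,

$$2^j/(4L)\le CX/\tau+CMT.$$

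Since $CMT\le2^j/(8L)$, we obtain $X\ge c\tau2^j/L>M^{-C}/T$. This proves (17). ∎
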